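# IMPROVING ON THE WEIGHTED FOCUSED INFORMATION CRITERION BY SELECTION ALONE

Claude

*Autonomous unpublished manuscript*

The weighted focused information criterion (wFIC) selects a submodel with a specified average risk in mind. We ask whether another selection rule can have uniformly smaller risk, using the same loss and the same submodel estimators. The setting is the Gaussian limit experiment with known variance matrix $K$ and weight matrix $A$, with all subsets as candidates and with the estimated squared bias truncated at zero. The wFIC is shown to be admissible among selection rules if and only if $AK$ is diagonal. In that case every selection rule is admissible. Otherwise some rule has strictly smaller risk at every parameter value. This determines the exact reach, among quadratic losses, of a theorem of Kempthorne. Over all problems in which $A$ has rank $r$, the largest factor by which a dominating rule can reduce the risk at a point grows exponentially in $r$, and no faster. In an explicit example with two covariates the reduction exceeds 19%.

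## 1. INTRODUCTION

A model selection rule is usually followed by estimation in the selected model, and it is natural to judge the rule by the risk of the resulting estimator. For prediction loss in normal regression, such comparisons never produce a uniform winner. Kempthorne (1984) proved that every variable selection rule is admissible in the class of selection rules, so a rule that gains somewhere must lose somewhere else.

Claeskens and Hjort (2008) replaced prediction loss by a user-specified average of squared errors. They extended the focused information criterion (FIC) of Claeskens and Hjort (2003) to a weighted version, the wFIC, designed for this loss. In their Section 8 the loss is summarized by a matrix $A$, and the risks after wFIC and Akaike (AIC) selection are compared in a two-dimensional example. The risk functions cross, as Kempthorne's theorem would lead one to expect.

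We show that this expectation is misleading. Kempthorne's conclusion holds only when the weights are aligned with the design, in the sense that $AK$ is diagonal. For all other weights, including those of the example just mentioned, the wFIC is itself dominated by another selection rule. The improvement needs no shrinkage, averaging, or randomization. We also bound its possible size from both sides.

Earlier results on this topic are of different kinds. Stone (1981) proved admissibility of a selection rule under a loss that includes a complexity penalty, and Kabaila (1997) extended Kempthorne's result to misspecified models. Pretest estimators can be dominated if one leaves the class of selection rules (Sclove, Morris, and Radhakrishnan, 1972); see Hansen (2016) for shrinkage under weighted loss. Matsuda (2022) studies inadmissibility of an information criterion regarded as an estimator of loss. Our proofs use the classical principle that admissible procedures are limits of Bayes procedures and hence have analytic structure (Stein, 1955; Brown, 1971, 1986). The difficulty in applying it here is that the priors may escape to infinity, so that one must first locate a region in which the analytic structure survives.

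Section 2 states the results. Section 3 develops a necessary condition for admissibility, and Section 4 shows that the wFIC violates it. The size of the improvement is the subject of Section 5. An explicit illustration is in Section 6, and Section 7 has some concluding comments.

## 2. THE REAL RISK OF SELECTION RULES

### 2.1. The Limit Experiment

We observe $D\sim N_q(\delta,K)$, with $K$ known and positive definite and $\delta\in\mathbb R^q$ unknown. Submodel $S\subset\{1,\dots,q\}$ estimates $\delta$ by $G_SD$, where
$$G_S=\pi_S^\top(\pi_SK^{-1}\pi_S^\top)^{-1}\pi_SK^{-1},\qquad G_\emptyset=0,$$
and $\pi_S$ extracts the coordinates in $S$. A *selection rule* is a measurable choice $\hat S=\hat S(D)$ among all $2^q$ subsets. For a known nonnegative definite matrix $A$, its real risk is
$$\operatorname{risk}(\hat S,\delta)=\mathrm E\,(G_{\hat S}D-\delta)^\top A(G_{\hat S}D-\delta).$$
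This is the limit risk (18) of Claeskens and Hjort (2008). For a normal linear model with known variance, the experiment is exact in finite samples. A rule is *admissible* if no selection rule has a risk that is nowhere larger and somewhere smaller.

The wFIC rule $\hat S_{\rm fic}$ minimizes
$$\operatorname{wFIC}(S)=\max\big[\operatorname{Tr}\{A(I-G_S)(DD^\top-K)(I-G_S)^\top\},\,0\big]+\operatorname{Tr}(AG_SKG_S^\top).$$
Ties are broken by an arbitrary fixed ordering of the models.

### 2.2. Main Results

**THEOREM 1.** *If $AK$ is diagonal, every selection rule is admissible. If $AK$ is not diagonal, there is a selection rule $S^*$, equal to $\hat S_{\rm fic}$ outside a bounded set, such that*
$$\operatorname{risk}(S^*,\delta)<\operatorname{risk}(\hat S_{\rm fic},\delta)\quad\text{for every }\delta.$$

Prediction loss is the case $A=K^{-1}$. The ordinary FIC with truncation has $A=\omega\omega^\top$ with $\omega\ne0$. Here $AK$ is diagonal only if $\omega$ and $K\omega$ are multiples of the same coordinate vector. This FIC is therefore inadmissible for its own focus whenever $\omega$ has at least two nonzero components.

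To measure the size of the improvement, let $\rho(r)$ be the infimum of
$$\operatorname{risk}(S^*,\delta)/\operatorname{risk}(\hat S_{\rm fic},\delta)$$
over all $q$, $K$, and $\delta$, all $A$ of rank $r$, and all selection rules $S^*$ whose risk is nowhere larger than that of $\hat S_{\rm fic}$.

**THEOREM 2.** *For every $r\ge1$ we have $\rho(r)\ge e^{-12r}/6$. For $r\ge4$,*
$$\rho(r)\le\tfrac12P(\chi^2_{r+2}>2r-2)\le e^{1/2}(2/e)^{r/2}.$$
*The lower bound remains true if arbitrary estimators are allowed in place of $S^*$. The upper bound remains true if $K$ is restricted to be the identity and $A$ to be an orthogonal projection.*

For example, $\rho(4)<0.22$ and $\rho(10)<0.06$.

### 2.3. Canonical Form and the Diagonal Case

Put $X=K^{-1/2}D\sim N_q(\theta,I)$, $B=K^{1/2}AK^{1/2}$, and $|x|_B^2=x\cdot Bx$. Let $u_j$ be the $j$th column of $K^{1/2}$, scaled to unit length. Model $S$ estimates $\theta$ by $X-Q_SX$, where $Q_S$ is the orthogonal projection on $\operatorname{span}\{u_j:j\notin S\}$. Its loss is $|X-Q_SX-\theta|_B^2$. After subtracting $\operatorname{Tr}B$, its wFIC score at $X=x$ is
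$$f_S(x)=\max\{|Q_Sx|_B^2-2t_S,\,-t_S\},\qquad t_S=\operatorname{Tr}(BQ_S).$$
The wide model has score zero. By this fact and Minkowski's inequality,
$$|Q_{\hat S_{\rm fic}}X|_B^2\le2\operatorname{Tr}B,\qquad \operatorname{risk}(\hat S_{\rm fic},\delta)\le(1+\sqrt2)^2\operatorname{Tr}B\le 6\operatorname{Tr}B.\tag{1}$$

The matrix $AK$ is diagonal if and only if every $u_j$ is an eigenvector of $B$. In that case the Bayes argument behind Kempthorne's theorem carries over. Under the prior $\theta\sim N_q(0,I)$, the posterior expected loss of model $S$ is
$$\tfrac14|(I-2Q_S)X|_B^2+\tfrac12\operatorname{Tr}B.$$
This does not depend on $S$, because the reflection $I-2Q_S$ commutes with $B$. All rules thus have the same finite Bayes risk. Their risk functions are continuous, so none dominates another. This proves the first part of Theorem 1.

## 3. A NECESSARY CONDITION FOR ADMISSIBILITY

### 3.1. Some Preliminary Results

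The following form of the separation theorem will be used twice.

**LEMMA 1.** *Let $a$ and $W>0$ be continuous functions on a Euclidean space, with $\liminf a/W>0$ at infinity. Let $\mathcal H$ be a convex cone of continuous functions, containing zero, with $H/W\to0$ at infinity for each $H\in\mathcal H$. Then either $a+H>0$ everywhere for some $H\in\mathcal H$, or there is a nonzero measure $\pi$ with $\int W\,d\pi<\infty$ and $\int H\,d\pi\le0$ for all $H\in\mathcal H$.*

**Proof.** Take $0<c<\liminf a/W$ and put $a_0=\min(a/W,c)$. The functions $a_0+H/W$ extend continuously to the one-point compactification, with value $c$ at infinity. If the first alternative fails, they form a convex set that misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ with $\int(a_0+H/W)\,d\nu\le0$ for all $H$. Taking $H=0$ shows that $\nu$ is not concentrated at infinity. Scaling $H$ shows that $\int(H/W)\,d\nu\le0$. Take $d\pi=d\nu/W$ on the original space. ∎

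For the rest of Sections 3 and 4, assume that $AK$ is not diagonal. Then $Bu_i-(u_i\cdot Bu_i)u_i\neq0$ for some $i$, and this vector has a nonzero inner product with some $u_j$, $j\ne i$. Call these two indices 1 and 2. Let $Q$ be the orthogonal projection on $\mathcal E=\operatorname{span}(u_1,u_2)$, and let $B_0$ be the restriction of $QBQ$ to $\mathcal E$. We have
$$u_1\text{ and }u_2\text{ are not both eigenvectors of }B_0.\tag{2}$$

Label the four models that contain $3,\dots,q$ by what they *omit*, namely $0,1,2,12$. Thus $Q_0=0$, $Q_i=u_iu_i^\top$, and $Q_{12}=Q$. Their scores depend on $x$ only through $\xi=Qx$. Call two models *equivalent* if they have the same $BQ_S$. Equivalent models have identical scores and identical losses.

**LEMMA 2.** *For every bounded $U\subset\mathbb R^q$ there is an $x_0\perp\mathcal E$ such that, on $x_0+U$, the wFIC selects only models equivalent to one of these four.*

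**Proof.** Suppose that $BQ_S$ vanishes on $\mathcal E^\perp$. The range of $Q_SB$ then lies in $\mathcal E\cap\operatorname{range}Q_S$. Because the $u_j$ are linearly independent, this space is the range of $Q_k$, where $k$ is the model that omits $\{1,2\}\setminus S$. Hence $Q_SB=Q_kQ_SB=Q_kB$, so $S$ is equivalent to $k$.

There is an $x_1\in\mathcal E^\perp$ with $BQ_Sx_1\ne0$ for all the remaining $S$. If $x_0$ is a sufficiently large multiple of $x_1$, their scores are positive on $x_0+U$. ∎

On such a set the wFIC acts as a rule for choosing among the four models, with a fixed order for ties that does not depend on $x_0$. Let $R_k\subset\mathcal E$ be the interior of the set of $\xi$ for which this four-model rule chooses $k$. Call the points of the sets $R_k$ *regular*, and write $k(\xi)=k$ on $R_k$.

### 3.2. Fences

Fix $\xi_0\in\mathcal E$ and put $\mathcal L=\xi_0+\operatorname{range}B_0$. This is a line or the whole plane. A *move* is a pair $(\xi,l)$ consisting of a regular point $\xi\in\mathcal L$ and one of the four models. It represents choosing $l$ instead of $k(\xi)$. Its *direction* is
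$$d=B_0(Q_{k(\xi)}-Q_l)\xi .$$

A finite nonempty set $\Gamma$ of moves is a *fence* if, for every nonzero $v\in\operatorname{range}B_0$, each move that maximizes $v\cdot\xi$ over $\Gamma$ has $v\cdot d>0$. Its *inside* $I(\Gamma)$ is the interior, relative to $\mathcal L$, of the convex hull of its points. A finite union of fences is a fence. The moves of a fence reduce the risk at distant parameter values, and this is what prevents priors from escaping.

**LEMMA 3.** *Suppose that there is no rule $S^*$ as described in Theorem 1. Then for every fence $\Gamma$ there is a real analytic function $\chi$ on $I(\Gamma)$ such that the functions*
$$L_k(\xi)=|Q_k\xi|_B^2-2\nabla\chi(\xi)\cdot B_0Q_k\xi$$
*satisfy*
$$L_{k(\xi)}(\xi)=\min_lL_l(\xi)\quad\text{at every regular }\xi\in I(\Gamma).\tag{3}$$

**Proof.** For $e\in\mathcal E$, we have $Be=0$ if and only if $B_0e=0$. So there is a linear bijection $J$ from $\operatorname{range}B_0$ to $\mathcal V=B\mathcal E$ with $JB_0e=Be$. Put
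$$x(\xi)=x_0+\xi_0+J(\xi-\xi_0),$$
so that $Qx(\xi)=\xi$. Choose $x_0$ so that Lemma 2 applies on a neighborhood of the image of the convex hull of $\Gamma$.

Write $\eta=J^\top\theta$. Changing from model $k$ to model $l$ at $x$ reduces the loss by $2\eta\cdot d(x)-e(x)$, where
$$d(x)=B_0(Q_k-Q_l)x,\qquad e(x)=|Q_lx|_B^2-|Q_kx|_B^2+2x\cdot Jd(x).$$
For a move $m=(\xi_m,l_m)$, let $d_m,e_m$ be these quantities at $x(\xi_m)$, and put
$$g_m(\eta)=(2\eta\cdot d_m-e_m)\exp(\eta\cdot\xi_m).$$
For unit $v$, let $M(v)=\max_\Gamma v\cdot\xi_m$. By compactness of the unit sphere, there is a $\kappa>0$ such that, for $m\in\Gamma$,
$$v\cdot\xi_m\ge M(v)-\kappa\quad\Longrightarrow\quad v\cdot d_m\ge\kappa.\tag{4}$$
Lemma 1 therefore applies with
$$a=\sum_\Gamma g_m,\qquad W=(1+|\eta|)\sum_\Gamma\exp(\eta\cdot\xi_m),$$
and with $\mathcal H$ the cone generated by the $g_m$ having $\xi_m\in I(\Gamma)$.

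Suppose that the first alternative holds. Then $\sum\lambda_mg_m>0$ everywhere, for some $\lambda_m>0$, where the sum is over $\Gamma$ and finitely many moves inside it. This larger set is a fence, so we may assume (4) for it. Let $\phi$ denote the standard normal density. Choose disjoint balls $O_m\subset\mathcal L$, lying within distance $\varepsilon$ of $\xi_m$, with volumes $c_\varepsilon\lambda_m/\phi(x(\xi_m))$ for a small $c_\varepsilon>0$. Modify the wFIC by selecting $l_m$ on
$$\{x(\xi)+\zeta:\ \xi\in O_m,\ \zeta\perp\mathcal V,\ |\zeta|<\varepsilon\}.$$
For small $\varepsilon$ the wFIC selects a model equivalent to $k(\xi_m)$ there. The risk reduction is then the integral over $\zeta$ of a positive factor times
$$c_\varepsilon^{-1}\sum_m\int_{O_m}\{2\eta\cdot d(x)-e(x)\}\exp(\eta\cdot\xi)\,\phi(x)\,d\xi,\qquad x=x(\xi)+\zeta.\tag{5}$$

Let $\eta=Rv$ with $|v|=1$ and $R$ large. The terms with $v\cdot\xi_m\ge M(v)-\kappa$ are positive, and one of them is at least $cR\exp[R\{M(v)-\varepsilon\}]$. The other terms are at least $-CR\exp[R\{M(v)-\kappa+\varepsilon\}]$. The positive constants $c,C$ do not depend on $v$, $\zeta$, or small $\varepsilon$. Hence (5) is positive for $|\eta|\ge R_0$, with $R_0$ independent of small $\varepsilon$. On $|\eta|\le R_0$ it converges uniformly to $\sum\lambda_mg_m$ as $\varepsilon\to0$. The modified rule thus has strictly smaller risk everywhere, contrary to assumption.

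So the second alternative holds. The function $\psi(\xi)=\log\int\exp(\eta\cdot\xi)\,d\pi(\eta)$ is finite, and hence analytic, on $I(\Gamma)$. Every move inside $\Gamma$ satisfies $2\nabla\psi(\xi_m)\cdot d_m-e_m\le0$. With $\chi(\xi)=\frac12|x(\xi)|^2-\psi(\xi)$, this is (3). ∎

## 4. THE wFIC WHEN $AK$ IS NOT DIAGONAL

We complete the proof of Theorem 1 by showing that the conclusion of Lemma 3 contradicts (2). Let $w_i\in\mathcal E$ be a unit vector orthogonal to $u_i$, and write $\xi=z_iu_i+y_iw_i$. In these coordinates,
$$B_0=\begin{pmatrix}t_i&b_i\\ b_i&s_i\end{pmatrix},\qquad t=\operatorname{Tr}B_0=t_i+s_i .$$
The four scores are
$$f_0=0,\qquad f_i=t_i\max(z_i^2-2,\,-1),\qquad f_{12}=\max(|\xi|_B^2-2t,\,-t).$$

### 4.1. The Case of Rank One

After rescaling $A$, we have $B_0=\omega\omega^\top$ with $|\omega|=1$. By (2), some $t_i$ lies in $(0,1)$. A model $j$ with $t_j=1$ is equivalent to model 12, and we identify the two. Number the indices so that $t_1$ is the largest $t_i$ below 1, and so that model 1 precedes model 2 in the order for ties if $t_1=t_2$.

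Choose signs so that $\omega=cu_1+\sigma w_1$ with $c,\sigma>0$, and put $\mu=\omega\cdot\xi$. Model 12 is selected whenever $|\mu|<1$. In the strip $|z_1|<1$, model 12 is selected if $\mu^2<2-c^2$, and model 1 is selected if $\mu^2>2-c^2$.

Let $\xi_0$ be the point with $z_1=-1/2$ and $\mu=(2-c^2)^{1/2}$. Both $z_1$ and $\mu$ increase along $\mathcal L=\xi_0+\mathbb R\omega$. Consider the moves to model 0 at the two points of $\mathcal L$ where $\mu=-1/2$ and where $z_1=1/2$. Their directions are $-\omega/2$ and $c\omega/2$, so they form a fence with $\xi_0$ inside.

The selected model changes from 12 to 1 at $\xi_0$. By (3) and continuity, both models minimize
$$L_k(\xi_0)=r_k^2-2\{\omega\cdot\nabla\chi(\xi_0)\}r_k,\qquad r_k=\omega\cdot Q_k\xi_0 .$$
But $r_1=-c/2<r_0=0<r_{12}$. By strict convexity in $r_k$, the value $L_0(\xi_0)$ is smaller still. This is a contradiction.

### 4.2. The Case of Rank Two

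Here $\mathcal L=\mathcal E$. Write $B$ for the positive definite $B_0$, and number the indices so that $t_1\ge t_2$. The open ellipse
$$E=\{\xi:|\xi|_B^2<2t-t_1\}$$
is contained in $R_{12}$.

*Step 1: Points that can be fenced in.* Let $C$ be the union of the insides of all fences. Each finite subset of $C$ lies inside a single fence, so $C$ is open and convex. It has three further properties.

(i) *$E\subset C$.* Take a smaller ellipse $|\xi|_B^2=\text{const}$ and a finite set of points on it, each with the move from 12 to 0. The directions are $B\xi$. On the full ellipse, $v\cdot\xi$ is maximized where $B\xi$ is a positive multiple of $v$. If the finite set is sufficiently dense, its maximizers are close to that point, uniformly in unit $v$. So the moves form a fence.

(ii) *If $\xi\in R_k$ and $\xi-sBQ_k\xi\in C$ for some $s>0$, then $\xi\in C$.* The hypothesis also holds at the vertices $\xi'$ of a small triangle around $\xi$. Take a fence with the three points $\xi'-sBQ_k\xi'$ inside, and add the three moves $(\xi',0)$. If $\xi'$ maximizes $v\cdot\xi$ over the enlarged set, then $v\cdot\xi'>v\cdot(\xi'-sBQ_k\xi')$. So the enlarged set is a fence.

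(iii) *Let $F,G$ be smooth functions that vanish at $p$ and have linearly independent gradients there. If the closure of $C$ contains $\{F<0\}\cup\{G<0\}$ near $p$, then $p\in C$.* Indeed, $p$ is in the closure of $C$, and there can be no supporting line at $p$.

*Step 2: A corner forces a tie.* The line $z_1=1$ meets the boundary of $E$ where $s_1y_1^2+2b_1y_1=2s_1$. The two roots have product $-2$. Write $u_2=u_1\cos\alpha+w_1\sin\alpha$. On this line, the condition $|z_2|\le1$ confines $y_1$ to an interval with endpoints $(\pm1-\cos\alpha)/\sin\alpha$, whose product is $-1$. The interval cannot contain both roots. So there is a $p\in\partial E$ with $z_1=1$ and $|z_2|>1$.

At $p$ we have $f_{12}=f_1=-t_1<\min(f_0,f_2)$, so only models 12 and 1 compete nearby. Put
$$F=|\xi|_B^2-2t+t_1,\qquad G=F-t_1(z_1^2-1).$$
Near $p$, model 1 is selected where $F$ and $G$ are both positive, and model 12 is selected where either is negative. The gradients are independent at $p$, because $b_1+s_1y_1\ne0$ at a simple root. Since $p-sBp\in E$ for small $s>0$, properties (i)–(iii) give $p\in C$.

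Take any fence $\Gamma$ with $0$ and $p$ inside, and let $\chi$ be as in Lemma 3. We claim that
$$L_{12}\equiv L_1\quad\text{on }I(\Gamma).\tag{6}$$
Use $(F,G)$ as analytic coordinates near $p$. By (3), $\Delta=L_{12}-L_1$ is nonnegative in the positive quadrant and nonpositive in the other three. If $\Delta$ is not identically zero, write $\Delta=F^j\Delta_0$, where $\Delta_0$ is analytic and $\Delta_0(0,G)\ne0$ for small $G\ne0$. Crossing $F=0$ at small $G>0$ shows that $j$ is odd. Crossing at small $G<0$ shows that $j$ is even. This contradiction proves (6).

*Step 3: The gradient of $\chi$ is linear.* Put $g(\xi)=\xi-\nabla\chi(\xi)$. Direct calculation gives
$$L_{12}-L_i=y_i(2w_i\cdot Bg-s_iy_i),\qquad L_i-L_0=z_i(2u_i\cdot Bg-t_iz_i-2b_iy_i).$$
By (6), $w_1\cdot Bg=s_1y_1/2$ throughout $I(\Gamma)$. Near the origin $L_{12}=L_1$ is minimal, so $L_{12}-L_2$ and $L_1-L_0$ are nonpositive. Their second factors must then vanish where their first factors do. Near the origin we therefore have
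$$w_2\cdot Bg=0\ \text{ on }\mathbb Ru_2,\qquad u_1\cdot Bg=b_1y_1\ \text{ on }\mathbb Rw_1.\tag{7}$$

Choose a symmetric $M_0$ with $M_0Bw_1=s_1w_1/2$, and a unit vector $n\perp Bw_1$. The field $g(\xi)-M_0\xi$ is a gradient and is orthogonal to $Bw_1$. On the convex set $I(\Gamma)$ it therefore equals $h(n\cdot\xi)n$ for an analytic function $h$.

Both $w_2\cdot Bn$ and $u_1\cdot Bn$ are nonzero, since neither $w_2$ nor $u_1$ is parallel to $w_1$. Also, at least one of $n\cdot u_2$ and $n\cdot w_1$ is nonzero. Otherwise $u_2$, $w_1$, and $Bw_1$ would be parallel, contrary to (2). One of the equations (7) now shows that $h$ is linear near zero, and hence everywhere.

Thus $g(\xi)=M\xi$ with $M$ symmetric. For some $\lambda$,
$$MBw_1=\tfrac12s_1w_1,\qquad MBw_2=\lambda w_2,\qquad u_1\cdot BMw_1=b_1.\tag{8}$$
Computing $Bw_1\cdot MBw_2$ in two ways gives $(\lambda-s_1/2)\,w_1\cdot Bw_2=0$. If $\lambda=s_1/2$, then $MB=BM=\lambda I$, so $b_1=0$. Only two cases remain:
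$$\text{(a) } b_1=0,\qquad\qquad\text{(b) } w_1\cdot Bw_2=0 .$$

*Step 4: In both cases, $C$ meets $R_0$.* Change the signs of $u_2,w_1,w_2$ as needed so that
$$u_2=u_1\cos\alpha+w_1\sin\alpha,\qquad u_1=u_2\cos\alpha+w_2\sin\alpha,\qquad 0<\alpha\le\pi/2 .$$
If $\alpha=\pi/2$, either case contradicts (2). So $\alpha<\pi/2$.

In case (a), let $p^*$ have $z_1=y_1=\sqrt2$. Its coordinate $z_2$ then exceeds $\sqrt2$. In case (b), we have
$$Bw_1=s_1u_2/\sin\alpha,\qquad Bw_2=s_2u_1/\sin\alpha,\qquad b_i=s_i\cot\alpha>0,$$
and we let $p^*$ have $z_1=z_2=\sqrt2$ and $y_1=y_2=\sqrt2\tan(\alpha/2)$. In both cases $|p^*|_B^2=2t$ and $|p^*|\le2$.

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $B$. Then
$$|p^*-Bp^*/\lambda_1|_B^2\le4\lambda_2(1-\lambda_2/\lambda_1)^2\le\lambda_1<2t-t_1 .$$
By (i) and (ii), all points of $R_{12}$ near $p^*$ belong to $C$.

The same holds for $R_1$ and $R_2$. In case (a), model 2 does not compete near $p^*$, and
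$$p^*-(\sqrt2/t_1)Bu_1=\sqrt2\,w_1\in E,$$
so (ii) applies to $R_1$. In case (b), all the numbers $u_j\cdot Bu_i$ and $w_j\cdot Bu_i$ are positive. At $p^*$,
$$\nabla f_j=2t_jz_ju_j,\qquad \nabla(f_{12}-f_j)=2\{b_jy_ju_j+(b_jz_j+s_jy_j)w_j\}.$$
Thus $f_{12}$, $f_{12}-f_1$, and $f_{12}-f_2$, which vanish at $p^*$, have positive derivatives in the direction $Bu_i$. For small $s>0$, the point $p^*-sBu_i$ is in $R_{12}$, and hence in $C$. So (ii) applies to $R_i$ for $i=1,2$.

Regular points are dense near $p^*$, where the scores are distinct polynomials. The closure of $C$ therefore contains $\{f_{12}<0\}\cup\{f_1<0\}$ near $p^*$. The two gradients are independent, since $b_1z_1+s_1y_1>0$. By (iii), $p^*\in C$. For small $\varepsilon>0$, we then have $(1+\varepsilon)p^*\in C\cap R_0$.

*Step 5: Conclusion.* Apply Steps 2 and 3 to a fence that also has a point of $R_0$ inside. The quadratic form
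$$L_{12}-L_0=\xi\cdot(MB+BM-B)\xi$$
is nonpositive near zero, and hence everywhere. By (3) it is nonnegative on an open subset of $R_0$, so it vanishes identically. Since $B$ is positive definite, $MB+BM=B$ has the unique solution $M=I/2$. By (8), $w_1$ and $w_2$ are then eigenvectors of $B$, and so are $u_1$ and $u_2$. This contradicts (2) and completes the proof of Theorem 1. ∎

**Remark 1.** The two cases fail for different reasons. In rank one, the wFIC jumps between two estimates although a third lies between them. In rank two, truncation creates a corner in the boundary between two models, and a Bayes rule can have such a corner only if these models are tied everywhere.

## 5. THE SIZE OF THE IMPROVEMENT

This section proves Theorem 2.

### 5.1. The Lower Bound

We use a two-point argument of the type in Brown and Low (1996). Scale $B$ so that its largest eigenvalue is 1, with unit eigenvector $e$, and put $\tau=\operatorname{Tr}B\le r$. By (1), an estimator $\hat\theta$ that is nowhere worse than the wFIC has risk at most $6\tau$ everywhere.

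Fix $\theta$. Put $T=e\cdot(\hat\theta-\theta)$ and $\theta_1=\theta+ae$, with $a=(1+\sqrt6)\sqrt\tau$. Then $\mathrm E_{\theta_1}(T-a)^2\le6\tau$, so $\mathrm E_{\theta_1}T\ge\sqrt\tau$. The Cauchy–Schwarz inequality gives
$$\tau\le(\mathrm E_{\theta_1}T)^2\le\exp(a^2)\,\mathrm E_\theta T^2 .$$
The risk of $\hat\theta$ at $\theta$ is therefore at least $\tau\exp(-12\tau)$. Dividing by the bound $6\tau$ in (1) proves the lower bound.

### 5.2. Improving on a Threshold Estimator

For the upper bound we build a problem in which the wFIC imitates a threshold estimator, while another selection rule imitates a much better estimator. We construct the better estimator first.

Let $Y\sim N_r(\mu,I)$ with $r\ge4$, and put
$$h(y)=y-V(y),\qquad V(y)=\min(1,\sqrt r/|y|)\,y .$$
Thus $h(y)$ is the point of smallest norm in the closed ball of radius $\sqrt r$ around $y$. Let $\gamma$ be a Lipschitz vector field with $y\cdot\gamma(y)\ge0$ on $|y|=L$, and put $h^*=h+\gamma$. Integration by parts, as in Stein (1981), gives
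$$\int_{|y|\le L}\{|h-\mu|^2-|h^*-\mu|^2\}\phi(y-\mu)\,dy\ \ge\int_{|y|\le L}k_\gamma(y)\,\phi(y-\mu)\,dy,\tag{9}$$
where
$$k_\gamma=2\gamma\cdot V-|\gamma|^2-2\operatorname{div}\gamma .$$
We shall make (9) positive for all $\mu$ with a field $\gamma=\beta\gamma_0+\gamma_1+\gamma_2$, where $0<\beta\le1/5$.

The field $\gamma_1(y)=\min(\beta,\sqrt r/|y|)\,y$ gradually undoes the thresholding. It is parallel to $V$, with $|\gamma_1|\le|V|$ and $\operatorname{div}\gamma_1\le r|\gamma_1|/|y|$. Hence $k_{\gamma_1}\ge|\gamma_1|(|V|-2r/|y|)$, and
$$k_{\gamma_1}\ge\begin{cases}-2\beta r&\text{if }|y|\le4\sqrt r,\\ 2\beta r&\text{if }|y|\ge4\sqrt r,\\ r/2&\text{if }|y|\ge\sqrt r/\beta.\end{cases}\tag{10}$$
In the last region, $h+\gamma_1=y$.

The field $\gamma_0$ compensates for the negative part of (10). Let
$$W_0(\mu)=P_\mu(|Y|\le4\sqrt r),\qquad W(\mu)=P_\mu(4\sqrt r\le|Y|\le5\sqrt r),$$
so that $W_0/W\to0$ at infinity. Apply Lemma 1 with $a=2r(W-W_0)$ and the linear space of functions
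$$H(\mu)=2\,\mathrm E_\mu(\gamma_0\cdot V-\operatorname{div}\gamma_0)(Y),$$
where $\gamma_0$ is smooth with compact support in $|y|<4\sqrt r$.

Under the second alternative, $m(y)=\int\phi(y-\mu)\,d\pi(\mu)$ is integrable on the shell that defines $W$. Since $m/\phi$ is a Laplace transform, $m$ is then positive and analytic on $|y|<4\sqrt r$. The equations $\int H\,d\pi=0$ give $\nabla\log m=-V$ there. This is impossible, as $V$ is not differentiable at $|y|=\sqrt r$.

So there is a $\gamma_0$ with $a+H>0$ everywhere. By continuity and the behavior at infinity, $a+H\ge cW_0$ for some $c>0$. Note that $\gamma_0$ and $c$ do not depend on $\beta$.

The field $\gamma_2$ shrinks toward a point $\mu_0$. Put $b=(2r-2)^{1/2}$, $s=|y-\mu_0|$, and
$$\gamma_2(y)=-g(s)(y-\mu_0)/s,\qquad g(s)=\min\{s,(2b-s)_+\}.$$
We require its support to lie in the annulus $\sqrt r/\beta<|y|<L$. There $\gamma_1=V$, and since $sg(s)\le b^2$,
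$$k_{\gamma_1+\gamma_2}=k_{\gamma_1}-g^2+2g'+b^2g/s\ \ge\ r/2-2\ \ge\ 0 .$$

The terms $-\beta^2|\gamma_0|^2-2\beta\gamma_0\cdot\gamma_1$ of $k_\gamma$ are $O(\beta^2)$ and are supported in $|y|\le4\sqrt r$. Hence (9) is at least $\beta(c-C\beta)W_0(\mu)$ for a constant $C$. Fix $\beta$ so that this is positive.

Inside the annulus, $|h^*(y)-\mu_0|\le|y-\mu_0|$, and $h^*(y)=\mu_0$ when $|y-\mu_0|\le b$. Also, $\gamma$ is bounded uniformly in $\mu_0$ and $L$. Let the distance from $\mu_0$ to the complement of the annulus tend to infinity. Then
$$\mathrm E_{\mu_0}|h(Y)-\mu_0|^2\to2r,\qquad \limsup\mathrm E_{\mu_0}|h^*(Y)-\mu_0|^2\le rP(\chi^2_{r+2}>2r-2).\tag{11}$$

We also need stability. For fixed $\mu_0$ and $L$, the left side of (9) stays positive for all $\mu$ if $h$ and $h^*$ are replaced by measurable functions within a sufficiently small uniform distance $\varepsilon_0$. To see this, let $\mu=Rv$ with $|v|=1$. The loss difference is $2R\{v\cdot\gamma(y)+O(\varepsilon_0)\}+O(1)$. For a small $\kappa>0$ independent of $v$, we have $v\cdot\gamma(y)\ge\sqrt r/2$ on the cap $v\cdot y\ge L-\kappa$ of the ball. Apart from the common factor $\exp(-R^2/2)$, the cap contributes at least $cR\exp\{R(L-\kappa/2)\}$ for large $R$. The rest contributes at least $-CR\exp\{R(L-\kappa)\}$. This settles large $R$, uniformly in small $\varepsilon_0$, and continuity settles bounded $R$.

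### 5.3. Realizing the Two Estimators by Selection

Fix $a_0\in\mathbb R^r$ with $|a_0|=L+2\sqrt r$. Choose nonzero $a_1,\dots,a_N$ such that the points $a_j-a_0$ form an $\varepsilon_1$-net of a ball containing $\{|y|\le L\}$ and its image under $h^*$. Number them in order of increasing $|a_j-a_0|$. Choose $1\le\ell_1<\dots<\ell_N<\sqrt2$, and put $v_j=\ell_ja_j/|a_j|$.

Let $q=r+N$ and $K=I_q$. For small $\varepsilon>0$, let $\Omega$ be the $q\times r$ matrix with top block $(I_r-\varepsilon^2\sum v_jv_j^\top)^{1/2}$ and with row $r+j$ equal to $\varepsilon v_j^\top$. Then $\Omega^\top\Omega=I_r$, and $A=\Omega\Omega^\top$ is an orthogonal projection of rank $r$. The variables
$$Y=\Omega^\top D-a_0\sim N_r(\mu,I),\qquad Z=(I-A)D$$
are independent, where $\mu=\Omega^\top\delta-a_0$. Model $S$ has loss $|\hat\mu_S-\mu|^2$, with $\hat\mu_S=\Omega^\top G_SD-a_0$. Its score is
$$\operatorname{wFIC}(S)=\max\{|Y-\hat\mu_S|^2-r+\sigma_S,\,0\}+\sigma_S,\qquad\sigma_S=\sum_{j\in S}A_{jj}.$$

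Let $\delta^0$ have $\delta^0_{r+j}=|a_j|/(\varepsilon\ell_j)$, with its first $r$ coordinates chosen to give $\mu=\mu_0$. Consider the event
$$\mathcal F=\{|Z-(I-A)\delta^0|\le\varepsilon^{-1/2},\ |Y|\le L\}.$$
On $\mathcal F$ we have $|D-\delta^0|\le\varepsilon^{-1/2}+2L$. Hence, uniformly on $\mathcal F$,
$$\hat\mu_{\{r+j\}}=a_j-a_0+O(\sqrt\varepsilon).$$

For small $\varepsilon_1$, the net property gives, at each point of $\mathcal F$, a $j$ with
$$|Y-(a_j-a_0)|\le\sqrt r-\varepsilon_1,\qquad|a_j-a_0|\le|h(Y)|+3\varepsilon_1 .$$
For small $\varepsilon$, the model $\{r+j\}$ has score $\varepsilon^2\ell_j^2<2\varepsilon^2$. The empty model has score at least $3r$. Every nonempty model that is not of the form $\{r+i\}$ has score at least $2\varepsilon^2$. So the wFIC selects some $\{r+i\}$ with $i\le j$ and $|Y-\hat\mu_{\{r+i\}}|^2\le r+2\varepsilon^2$.

Now $h(Y)$ is the unique point of smallest norm within distance $\sqrt r$ of $Y$. By compactness, if first $\varepsilon_1$ and then $\varepsilon$ are small enough, the wFIC estimate is within $\varepsilon_0$ of $h(Y)$ throughout $\mathcal F$.

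Let $S^*$ agree with the wFIC off $\mathcal F$. On $\mathcal F$, let it select the $\{r+j\}$ for which $a_j-a_0$ is nearest to $h^*(Y)$. Its estimate is then within $\varepsilon_0$ of $h^*(Y)$. Conditioning on $Z$ and using the stability of (9), we find that $S^*$ has strictly smaller risk at every $\delta$.

Finally consider $\delta^0$. Off $\mathcal F$, both losses are at most $(|Y-\mu_0|+\sqrt{2r})^2$ by (1). The probability of that event is arbitrarily small if $\mu_0$ is deep inside the annulus and $\varepsilon$ is small. Letting $\varepsilon_0$ be small as well, (11) gives
$$\rho(r)\le\tfrac12P(\chi^2_{r+2}>2r-2).$$
The last inequality of Theorem 2 is Markov's inequality applied to $\exp(\chi^2_{r+2}/4)$. ∎

## 6. AN ILLUSTRATION

Sizable gains occur already for the ordinary FIC with two covariates. Take $K=I_2$ and $A=\omega\omega^\top$, with $\omega=((1-\varepsilon^2)^{1/2},\varepsilon)^\top$. Put $Y=\omega\cdot D$, $\mu=\omega\cdot\delta$, and $Z=(I-A)D$. Let $\delta^0$ have $\delta^0_2=2/\varepsilon$ and $\mu=1$. Define $S^*$ to be the wide model when
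$$-1<Y<3\quad\text{and}\quad|Z-(I-A)\delta^0|\le\varepsilon^{-1/2},$$
and to be the FIC model otherwise. We show that $S^*$ has strictly smaller risk everywhere when $\varepsilon$ is small.

On this event $\varepsilon D_2\to2$ uniformly as $\varepsilon\to0$. The scores of the subsets $\emptyset,\{2\},\{1\},\{1,2\}$ tend to
$$(Y^2-1)_+,\qquad\{(Y-2)^2-1\}_+,\qquad5,\qquad1 .$$
In the limit the FIC thus estimates $\mu$ by 0 if $Y<1$ and by 2 if $Y>1$. Put $\nu=\mu-1$. Given $Z$ in the indicated set, the risk reduction converges, uniformly in $Z$ and locally uniformly in $\nu$, to
$$H(\nu)=\int_{-2}^2\{(\operatorname{sgn}y-\nu)^2-(y-\nu)^2\}\phi(y-\nu)\,dy=2e^{-\nu^2/2}\sum_{k\ge0}\frac{c_k\nu^{2k}}{(2k)!},$$
where
$$c_k=\int_0^2(y-1)y^{2k-1}(4k-y-y^2)\phi(y)\,dy .$$

The moments $m_j=\int_0^2y^j\phi(y)\,dy$ satisfy $m_{j+2}=(j+1)m_j-2^{j+1}\phi(2)$. To four decimals, this gives
$$c_0=0.1080,\qquad c_1=-0.2093,\qquad c_2=0.6397 .$$
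Since $3c_1^2<0.132<0.138<2c_0c_2$, the first three terms of the series have a positive sum for every $\nu$.

The integrand of $c_2$ changes sign once, from negative to positive. For $k\ge3$, the integrand of $c_k$ is that of $c_2$ multiplied by the positive increasing function
$$y^{2k-4}\{1+(4k-8)/(8-y-y^2)\}.$$
Hence $c_k>0$ for $k\geq3$, and $H>0$ everywhere. Large $|\nu|$ are covered, uniformly in small $\varepsilon$, by the cap argument of Section 5.2, since near $y=\pm2$ the estimate is moved outward by about 1. This proves the domination.

At $\delta^0$, the limiting FIC rule uses the wide model when $|Y-1|>1+\sqrt2$ and has loss 1 otherwise. Its risk tends to
$$1+2(1+\sqrt2)\phi(1+\sqrt2)\approx1.104 .$$
The reduction tends to $H(0)=4\phi(2)\approx0.216$, which is more than 19% of that risk.

## 7. CONCLUDING COMMENTS

Under prediction loss, admissibility cannot distinguish among selection rules. Theorem 1 shows that it can do so for every weight matrix for which $AK$ is not diagonal, and that the wFIC then fails this test. The weights used in Section 8.2 of Claeskens and Hjort (2008) are of this kind.

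The dominating rule in Theorem 1 comes from a separation argument, and the theorem gives no lower bound on the gain for a given pair $(A,K)$. The exponential gain in Theorem 2 occurs for specially constructed weights, with many covariates, at a particular parameter value. It shows that no constant-factor limit on the improvement is possible in general. It does not describe typical applications, and the constants in the two exponents do not match.

We have treated the criterion with its recommended truncation and with all subsets as candidates. The argument of Section 4.2 uses the truncation in an essential way, and we have not characterized admissibility for the untruncated criterion or for restricted lists of models.
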